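\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[An $h$-principle for the weighted PINN loss]{The weighted $L^2$ loss for the Boltzmann equation: an $h$-principle and the role of positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A velocity weight is known to make the residual loss of Physics-Informed Neural Networks reliable for the BGK model. We prove that for the hard-sphere Boltzmann equation a weight alone cannot do so, and we determine exactly how much of the equation the weighted loss retains. Every smooth function with Gaussian decay that obeys the five local conservation laws is a limit, in measure and in all velocity moments, of smooth sign-changing functions that have the exact initial datum and whose weighted loss tends to zero. In particular, any terminal state with the correct total mass, momentum and energy is compatible with an arbitrarily small loss. For nonnegative approximations, in contrast, the loss controls the error without any a priori bound, and it does so if and only if the weight $w$ satisfies $\int(1+|v|^2)^2w^{-2}\,dv<\infty$.
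\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The Boltzmann equation is the basic model of a rarefied gas~\cite{villani}. Its unknown depends on seven variables and its collision term is a five-fold integral, so grid-based simulation is expensive. This has motivated solvers based on Physics-Informed Neural Networks (PINNs)~\cite{raissi,li,oh}, which minimize a norm of the residual over a parametrized family of functions. Training ends at a small positive value of this loss, and the output can be trusted only if a small loss forces a small error. Whether it does depends on the equation and on the norm~\cite{deryck,wang}.

Ko, Son, Cho and Lee~\cite{ko} studied this issue for the Bhatnagar--Gross--Krook (BGK) model. They showed that the standard $L^2$ loss overlooks energy placed at high velocities. They then proved that a velocity weight, such as $1+|v|^\beta$ with $\beta>7/2$, gives a stability estimate for nonnegative functions satisfying suitable a priori bounds, and they proposed the extension to the Boltzmann equation as future work. Tail-weighted losses are already being used for hard spheres~\cite{roohi}. The available error analysis for the Boltzmann equation, due to Abdo, Chai, Hu and Yang~\cite{abdo}, is set near a global Maxwellian and adds an $H^2$ penalty to the loss. We therefore ask:
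\begin{center}
\textbf{``How much of the Boltzmann equation does a small weighted loss enforce?''}
\end{center}

The answer depends on whether the approximation may change sign. Many representations allow this, including the micro-macro ansatz implemented in~\cite{oh,ko} and Fourier spectral approximations~\cite{filbet}. For the BGK model the sign is harmless (Remark~\ref{rem:bgk}). In Section~\ref{sec:limitations} we prove that for hard spheres the weighted loss then enforces \emph{the five local conservation laws and nothing else}. Along a sequence with vanishing loss, the gas may stream freely or follow another collision model. It may also start at equilibrium and separate into a hot part and a cold part.

This is an $h$-principle in the sense of De Lellis and Sz\'ekelyhidi~\cite{dls}, and we borrow from convex integration the idea of generating a prescribed source through the quadratic interaction of fast oscillations. In convex integration the error is usually small in a negative norm. Here it must be small in $L^2$, so the loss charges the full size of any oscillation that we insert. We avoid this cost by letting the loss term of the collision operator amplify the oscillations from a negligible size. Chen and Holmer~\cite{ch} found that a perturbation of bounded Sobolev norm can act exponentially through the loss term, and used this to prove norm deflation and the failure of uniform continuity of the flow. See Chen, Guo, Shen and Zhang~\cite{cgsz} for hard spheres. These are the closest results we know of, and our amplifier is their mechanism with the sign reversed. We also use phase mixing as in the plasma echo~\cite{echo}, and the smoothing property of the gain term discovered by Lions~\cite{lions}. The recent nonuniqueness results~\cite{openai} are of a different kind, since they concern nonnegative weak solutions from a specially constructed datum.

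The main contributions are the following.
\begin{itemize}
\item We characterize the smooth limits of sequences with vanishing weighted loss for the hard-sphere Boltzmann equation. They are exactly the solutions of the local conservation laws (Theorem~\ref{thm:main}). This holds for every smooth initial datum with Gaussian decay, and for polynomial, exponential and Gaussian weights.
\item We deduce that the loss places no restriction on the terminal moments other than total mass, momentum and energy (Corollary~\ref{cor:terminal}).
\item We show that positivity is what is missing. For nonnegative approximations, a weak-strong argument going back to~\cite{lions,lu} bounds the error by the loss, far from equilibrium and with no a priori bound (Theorem~\ref{thm:stability}). The condition on the weight is also necessary (Proposition~\ref{prop:necessity}).
\end{itemize}

\section{Preliminaries}

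\subsection{The Boltzmann Equation for Hard Spheres}
Let $\T^3=\R^3/\Z^3$, $D=\partial_t+v\cdot\nabla_x$ and $\jb{v}=(1+|v|^2)^{1/2}$. We consider
\begin{equation}\label{eq:boltzmann}
Df=Q(f,f)\quad\text{in }(0,\mathcal T)\times\T^3\times\R^3,\qquad f(0)=f_0 .
\end{equation}
Any fixed Knudsen number can be set to one by multiplying $f$ by a constant. The collision operator is $Q(a,b)=Q^+(a,b)-\nu[a]\,b$, where
\[
Q^+(a,b)(v)=\frac1{4\pi}\int_{\R^3}\int_{S^2}|v-v_*|\,a(v_*')b(v')\,d\sigma\, dv_*,\qquad
\nu[a](v)=\int_{\R^3}|v-v_*|\,a(v_*)\,dv_*,
\]
and $v',v_*'=\frac12(v+v_*)\pm\frac12|v-v_*|\sigma$. It is extended bilinearly to complex functions, and $Q^+$ is symmetric. Let $\sigma_{v_1,v_2}$ be the uniform probability measure on the sphere with diameter $[v_1,v_2]$. Then
\begin{equation}\label{eq:spheres}
Q^+(a,b)=\iint|v_1-v_2|\,a(v_1)b(v_2)\,\sigma_{v_1,v_2}\,dv_1dv_2 .
\end{equation}
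We also need the operator with constant kernel,
\[
Q_0^+(a,b)=\iint a(v_1)b(v_2)\,\sigma_{v_1,v_2}\,dv_1dv_2,\qquad Q_0(a,a)=Q_0^+(a,a)-a\int a\,dv .
\]

We use the following standard facts~\cite{villani}. The function $Q(a,a)$ is orthogonal to the collision invariants $\mathrm{span}\{1,v,|v|^2\}$, and it vanishes if $a$ is a Maxwellian. The operators $Q$ and $Q_0^+$ commute with translations, so they obey the Leibniz rule in $v$. By conservation of energy, they map functions supported in a ball of radius $R$ to functions supported in the concentric ball of radius $\sqrt2R$. For the same reason,
\begin{equation}\label{eq:gauss}
|a|,|b|\le\jb{v}^me^{-\alpha|v|^2}\quad\Longrightarrow\quad|Q(a,b)|\le C\jb{v}^{2m+1}e^{-\alpha|v|^2}.
\end{equation}
Carleman's formula reads
\begin{equation}\label{eq:carleman}
Q^+(a,b)(v)=\frac1\pi\int_{\R^3}\frac{a(v_1)}{|v_1-v|}\int_{v+(v_1-v)^\perp}b(v_2)\,dS(v_2)\,dv_1 .
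\end{equation}
The formula for $Q_0^+$ has the extra factor $|v_1-v_2|^{-1}$. Finally, for $W=e^{\kappa|v|^2}$ with $\kappa\ge0$,
\begin{equation}\label{eq:L2}
\|WQ(a,b)\|_{L^2_v}\le C\|\jb{v}Wa\|_{L^1_v}\|\jb{v}^2Wb\|_{L^2_v}\le C\|\jb{v}^3Wa\|_{L^2_v}\|\jb{v}^3Wb\|_{L^2_v}.
\end{equation}
For the loss term this is clear. For the gain term, the inequality $W(v)\le W(v_1)W(v_2)$ reduces it to $\kappa=0$. We then apply Minkowski's inequality in $v_1$ to~\eqref{eq:carleman}, write $v$ in polar coordinates centered at $v_1$, and use the Cauchy--Schwarz inequality on each plane.

\subsection{Physics-Informed Neural Networks}
We take all approximations $g$ to be periodic in $x$, so there is no boundary residual. For a locally bounded measurable weight $w(v)\ge1$, the analogue of the loss of~\cite{ko} is
\begin{equation}\label{eq:loss}
\mathcal L_w(g)=\|w\,\Res(g)\|_{L^2_{t,x,v}}^2+\|w\,(g(0)-f_0)\|_{L^2_{x,v}}^2,\qquad \Res(g)=Dg-Q(g,g).
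\end{equation}
The condition introduced in~\cite{ko} to control the energy is
\begin{equation}\label{eq:weight}
C_w:=\int_{\R^3}\frac{\jb{v}^4}{w(v)^2}\,dv<\infty .
\end{equation}

\begin{definition}[Ansatz spaces]
For $\alpha>0$, let $\mathcal G_\alpha$ be the space of smooth real functions on $[0,\mathcal T]\times\T^3\times\R^3$ each of whose derivatives is bounded by $C\jb{v}^Ce^{-\alpha|v|^2}$ for some $C$. Let $\mathcal S_+$ be the set of smooth nonnegative functions each of whose derivatives decays faster than every power of $|v|$, uniformly in $(t,x)$.
\end{definition}

\section{Limitations of the Weighted $L^2$ PINN Loss}\label{sec:limitations}

We call $F$ \emph{conservative} if
\begin{equation}\label{eq:conservation}
\partial_t\int_{\R^3}\psi F\,dv+\nabla_x\cdot\int_{\R^3}v\,\psi F\,dv=0\qquad\text{for }\psi\in\{1,v,|v|^2\}.
\end{equation}
These five equations do not involve the collision operator.

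\begin{theorem}[$h$-principle]\label{thm:main}
Let $0<\kappa<\alpha$ and $1\le w\le Ce^{\kappa|v|^2}$. Let $F\in\mathcal G_\alpha$ be conservative, with $F(0)=f_0$. Then there are $g_n\in\mathcal G_\alpha$ with the following properties.
\begin{enumerate}
\item[(i)] $g_n=F$ near $t=0$, and $\mathcal L_w(g_n)\to0$.
\item[(ii)] For every polynomial $\psi(v)$, $\int\psi g_n\,dv\to\int\psi F\,dv$ in $L^1_{t,x}$, and uniformly in $x$ at $t=\mathcal T$.
\item[(iii)] There are sets $\mathcal N_n\subset[0,\mathcal T]\times\T^3\times\R^3$ with $|\mathcal N_n|\to0$ and $\|w(g_n-F)\|_{L^2(\mathcal N_n^c)}\to0$.
\end{enumerate}
Conversely, if~\eqref{eq:weight} holds, every $F\in\mathcal G_\alpha$ that admits a sequence with {\rm(i)} and {\rm(ii)} is conservative.
\end{theorem}

It suffices to construct the sequence for the weight $W=e^{\kappa|v|^2}$. The function $S=\Res(F)$ is orthogonal to the collision invariants at every $(t,x)$, and we will produce it by collisions of a perturbation of $F$.

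The perturbation consists of waves that oscillate rapidly in $v$, except at one instant each. Away from that instant a wave has almost no effect on other particles, and it is only transported and damped at the rate $\nu$. At that instant it collides with itself and deposits an impulse. Averaged over the direction of the wave, the impulse is a value of $Q_0$ (Subsection~\ref{sub:pulses}), and such values generate all conservative sources (Subsection~\ref{sub:cone}). The waves grow from a negligible size by crossing small negative Maxwellians, where $\nu<0$ (Subsection~\ref{sub:amplifier}). Only the characteristics in a union of thin tubes can be amplified in this way, so the source must be generated from these tubes alone (Subsection~\ref{sub:tubes}).

\subsection{Decomposition of Conservative Sources}\label{sub:cone}

\begin{lemma}\label{lem:cone}
For every $\delta>0$ there is a finite sum
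\[
S_0=\sum_{m=1}^M\chi_m(t,x)^2\,Q_0(a_m,a_m),\qquad \chi_m\in C_c^\infty((0,\mathcal T)\times\T^3),\quad a_m\in C_c^\infty(\R^3),\quad\int a_m\,dv=0,
\]
with $\chi_m$ and $a_m$ real, such that $\|W(S-S_0)\|_{L^2}\le\delta$.
\end{lemma}

\begin{proof}
These sums form a convex cone. If $S$ is not in its closure, there is $\Psi$ with $\Psi/W\in L^2$ such that $\int\Psi S<0$ and $\int\Psi S_0\ge0$ on the cone. Fix $\chi$ and let $\psi(v)=\iint\chi^2\Psi\,dx\,dt$. Then
\begin{equation}\label{eq:dual}
\int\psi\,Q_0^+(a,a)\,dv\ge0\qquad\text{for all real }a\in C_c^\infty\text{ with }\int a\,dv=0 .
\end{equation}
We claim that $\psi$ is a collision invariant. Property~\eqref{eq:dual} passes to translates of $\psi$, hence to its mollifications. The collision invariants form a finite-dimensional space, so we may assume that $\psi$ is smooth. Letting $a$ tend to $\delta_{v+z}-\delta_{v-z}$ gives
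\[
\psi(v+z)+\psi(v-z)-\frac2{4\pi}\int_{S^2}\psi(v+|z|\sigma)\,d\sigma\ge0 .
\]
The left side has mean zero over the direction of $z$, so it vanishes identically. Expanding to second order in $z$ gives $\nabla^2\psi=\lambda(v)\,\mathrm{Id}$. For $i\ne j$ we have $\partial_j\lambda=\partial_i(\partial_{ij}\psi)=0$. Thus $\lambda$ is constant, which proves the claim.

The squares $\chi^2$ span $C_c^\infty$, so $\Psi(t,x,\cdot)$ is a collision invariant for almost every $(t,x)$. Hence $\int\Psi S=0$, a contradiction.
\end{proof}

We now fix $\delta$ and $S_0$, and choose $t_0>0$ so that all $\chi_m$ are supported in $3t_0\le t\le\mathcal T-t_0$. Until the end of the proof of Theorem~\ref{thm:main}, we shift time by $2t_0$. The time interval becomes $I=[-2t_0,t_f]$ with $t_f=\mathcal T-2t_0$, and $S_0$ is supported in $I_0=[t_0,t_f-t_0]$.

The construction has a small length $\ell\to0$ and a large frequency $k$. Constants may depend on $F$ and $S_0$, but not on $\ell$ or $k$. We write
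\[
X\preccurlyeq Z\qquad\text{if}\qquad |X|\le \ell^{-C}\jb{v}^Ce^{-\alpha|v|^2}Z\quad\text{for some $C$ and all small $\ell$}.
\]
A family of functions is \emph{tame} if each of its derivatives in $(t,x,v)$, including that of order zero, is $\preccurlyeq1$. For functions that are piecewise smooth in $t$, this is required on each piece.

\subsection{Concentration on Thin Tubes}\label{sub:tubes}

\begin{lemma}\label{lem:tubes}
There is $V\ge1$ with the following property. For small $\ell$ there are a set $Y\subset\T^3$ of $N=\lceil\ell^{-4/5}\rceil$ points at mutual distance at least $\ell^{3/5}$, and smooth tame real functions $b_1,\dots,b_{2M}$ supported in $\mathcal N\cap\{t\in I_0\}$, where
\[
\mathcal N=\{(t,x,v):\ t\in I,\ |v|\le V,\ \dist(x-tv,Y)\le2\ell\},
\]
such that $\|S_0-\sum_mQ_0(b_m,b_m)\|_{L^2}\to0$ as $\ell\to0$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_N$ be independent uniform points of $\T^3$. Let $Y$ be the set they form and $\tilde Y\subset\R^3$ its periodic lift. Fix a smooth $\phi\ge0$ of integral one supported in the unit ball, and set
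\[
\phi_p=\ell^{-3}\phi\Big(\frac{x-tv-p}{\ell}\Big),\qquad\omega_y=\sum_{p\in y+\Z^3}\phi_p,\qquad\omega=\frac1N\sum_{i=1}^N\omega_{y_i}.
\]
In this proof $t\in[t_0,t_f]$, and $\tn{X}=\sup_{t,x}(\mathbb E\|X\|_{L^2_v}^2)^{1/2}$. As a function of $v$, $\phi_p$ is a bump of mass $t^{-3}$ supported in the ball with center $(x-p)/t$ and radius $\ell/t$. For given $(t,x,y)$, only boundedly many terms of $\omega_y$ meet a fixed ball $B_R$. Since $\mathbb E\omega_{y_i}=1$ and $\mathbb E\omega_{y_i}^2\le C\ell^{-3}$,
\begin{equation}\label{eq:omega}
\tn{\omega1_{B_R}}\le C(N\ell^3)^{-1/2}\le C\ell^{-11/10}.
\end{equation}

\emph{Step 1: Two bumps.} Let $a,a'$ be bounded functions of $v$ supported in $B_R$. We claim that
\begin{equation}\label{eq:twobumps}
\|Q_0^+(a\phi_p,a'\phi_{p'})\|_{L^\infty_v}\le C\ell^{-3}\min\Big\{1,\frac{\ell^2}{|p-p'|^2}\Big\},\qquad
\|Q_0^+(a\phi_p,a'\phi_{p'})\|^2_{L^2_v}\le\frac{C}{\ell\,|p-p'|^2}.
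\end{equation}
In the definition of $Q_0^+$, use the variables $z=v_1-v_2$ and $(v_1+v_2)/2$. Each ranges over a ball of radius $C\ell$, and the integrand is at most $C\ell^{-6}$. Integration over the midpoint gives the normalized area that a sphere of radius $|z|/2$ has inside a ball of radius $C\ell$. This area is at most $C\min\{1,\ell^2/|z|^2\}$. Since $|z|\ge|p-p'|/t-C\ell$, the first bound follows. The second follows from the first, because the $L^1_v$ norm is bounded.

We also have
\begin{equation}\label{eq:onebump}
\|Q_0^+(a\omega_y,a')\|_{L^2_v}\le C.
\end{equation}
Indeed, $|v_1-v_2|\ge|v-v_2|$ in Carleman's formula, so the integral over the plane is bounded. Moreover $|v_1-v|^{-1}$ is locally square integrable in $v$, and $a\omega_y$ is bounded in $L^1_v$.

\emph{Step 2: A law of large numbers.} Split $Q_0^+(a\omega,a'\omega)=U(a,a')+\Delta(a,a')$, where
\[
U(a,a')=\frac1{N^2}\sum_{p\ne p'\in\tilde Y}Q_0^+(a\phi_p,a'\phi_{p'}),\qquad\Delta(a,a')=\frac1{N^2}\sum_{p\in\tilde Y}Q_0^+(a\phi_p,a'\phi_p).
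\]
By~\eqref{eq:twobumps}, the terms of $U$ in which $p$ and $p'$ lift the same $y_i$ contribute at most $CN^{-1}\ell^{-1/2}$ in $L^2_v$. The other terms add up to $N^{-2}\sum_{i\ne j}Q_0^+(a\omega_{y_i},a'\omega_{y_j})$, whose expectation is $(1-1/N)Q_0^+(a,a')$.

We expand the variance of this sum as for a $U$-statistic~\cite{hoeffding}. Pairs of terms with no common index contribute zero. There are $O(N^3)$ pairs with exactly one common index. Each contributes $O(N^{-4})$, by conditioning on the common point and using~\eqref{eq:onebump}. There are $O(N^2)$ pairs with two common indices. Each contributes $O(N^{-4}\ell^{-1})$, by~\eqref{eq:twobumps} and $\mathbb E\dist(y_1,y_2)^{-2}<\infty$. Hence
\begin{equation}\label{eq:lln}
\tn{U(a,a')-Q_0^+(a,a')}\le C\big(N^{-1/2}+N^{-1}\ell^{-1/2}\big)\le C\ell^{3/10}.
\end{equation}

The $p$-th term of $\Delta$ is supported in $|x-tv-p|\le\sqrt2\ell$. Let $\hat\omega$ be defined like $\omega$, using a wider bump that is positive on the closed ball of radius $\sqrt2$. Then~\eqref{eq:twobumps} gives
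\begin{equation}\label{eq:diagonal}
|\Delta(a,a')|\le CN^{-1}\hat\omega1_{B_{2R}}.
\end{equation}
Estimates~\eqref{eq:omega}, \eqref{eq:lln} and~\eqref{eq:diagonal} apply to any fixed bump and any fixed $R$. Applied to $\hat\omega$, they give
\begin{equation}\label{eq:hat}
\tn{Q_0^+(\hat\omega1_{B_{2R}},\hat\omega1_{B_{2R}})}\le C\big(1+N^{-1}\ell^{-11/10}\big)\le C\ell^{-3/10}.
\end{equation}

\emph{Step 3: Cancellation inside the tubes.} Let $a$ be one of the $a_m$. The loss term and the diagonal part of $Q_0(a\omega,a\omega)$ need not be small in $L^2$, so we remove both exactly. Fix $0\le a_0\in C_c^\infty(\R^3)$ equal to one on $[0,1/t_0]^3$. This cube contains a period cell of $v\mapsto\omega$, so $\int a_0\omega\,dv\ge t_f^{-3}$. Let $B_R$ contain the supports of $a_0,\dots,a_M$, with $R\ge1$. Put
\[
\lambda=\frac{\int a\omega\,dv}{\int a_0\omega\,dv},\qquad\tilde a=a-\lambda a_0,\qquad b=\tilde a\,\omega .
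\]
Then $|\lambda|\le C$, and $\mathbb E\lambda^2\le C/N$ because $\int a\,dv=0$. Since $\int b\,dv=0$, we have $Q_0(b,b)=U(\tilde a,\tilde a)+\Delta(\tilde a,\tilde a)$. Next put
\[
d=\Delta(\tilde a,\tilde a)+\ell^{6/5}a_0\omega,\qquad b'=\Big(\int d\,dv\Big)^{-1/2}d .
\]
The mass of $\Delta(\tilde a,\tilde a)$ is $N^{-2}\sum_p(\int\tilde a\phi_p\,dv)^2\ge0$, so $\int d\,dv\ge t_f^{-3}\ell^{6/5}$. The loss term of $Q_0(b',b')$ is exactly $d$. Therefore
\begin{equation}\label{eq:cancel}
Q_0(b,b)+Q_0(b',b')=U(\tilde a,\tilde a)-\ell^{6/5}a_0\omega+\frac{Q_0^+(d,d)}{\int d\,dv}.
\end{equation}

We estimate the three terms in the norm $\tn{\cdot}$. The first tends to $Q_0^+(a,a)=Q_0(a,a)$, by bilinearity, \eqref{eq:lln} and the bounds on $\lambda$. The second is $O(\ell^{1/10})$ by~\eqref{eq:omega}. Since $|d|\le CN^{-1}\hat\omega1_{B_{2R}}$, the third is $O(\ell^{-6/5}N^{-2}\ell^{-3/10})=O(\ell^{1/10})$ by~\eqref{eq:hat}.

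Let $b_1,\dots,b_{2M}$ be the functions $\chi_mb$ and $\chi_mb'$ obtained from $a=a_m$, and let $V=2R$. They have the stated supports. They are tame uniformly in $Y$, because the denominators are bounded below by powers of $\ell$. The expected value of $\|S_0-\sum_mQ_0(b_m,b_m)\|_{L^2}^2$ tends to zero. The probability that two of the $y_i$ are closer than $\ell^{3/5}$ is at most $CN^2\ell^{9/5}\le C\ell^{1/5}$. By Markov's inequality, a suitable $Y$ exists.
\end{proof}

\subsection{The Amplifier}\label{sub:amplifier}
With $Y$ as in Lemma~\ref{lem:tubes} and $\Lambda=(\log\ell)^2$, define
\[
A=\sum_{p\in\tilde Y}A_p,\qquad A_p=\frac{\Lambda}{\ell}\exp\Big(-\frac{|x-tv-p|^2}{\ell^2}-2\alpha|v|^2\Big).
\]
The function $A$ is positive, periodic and tame, and $DA=0$. Each $A_p$ is a Maxwellian in $v$, so $Q(A_p,A_p)=0$.

\begin{lemma}\label{lem:amplifier}
For every $m\ge0$, the following hold as $\ell\to0$.
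\begin{enumerate}
\item[(a)] $\sup_t\|\jb{v}^mWA\|_{L^2_{x,v}}\to0$.
\item[(b)] $\|\jb{v}^mWA\|_{L^1_v}\to0$, uniformly in $x$ and in $|t|\ge\ell^{5/8}$.
\item[(c)] $\|WQ(A,A)\|_{L^2_{t,x,v}}\to0$.
\item[(d)] There is $c_0>0$ such that $\int_0^\ell\nu[A](s,y+sv,v)\,ds\ge c_0\Lambda$ whenever $\dist(y,Y)\le2\ell$ and $|v|\le V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $Y$ is separated, the squared norm is at most $C\Lambda^2N\ell\le C\Lambda^2\ell^{1/5}$.

(b) We have $\jb{v}^mWe^{-2\alpha|v|^2}\le Ce^{-\alpha|v|^2}$. A Gaussian integration and the separation of $\tilde Y$ give
\[
\|\jb{v}^mWA\|_{L^1_v}\le\frac{C\Lambda\ell^2}{|t|^3}\sum_p\exp\Big(-\frac{\alpha|x-p|^2}{t^2+\alpha\ell^2}\Big)\le\frac{C\Lambda\ell^2}{|t|^3}\big(1+|t|\ell^{-3/5}\big)^3\le C\Lambda\ell^{1/8}.
\]

(c) For $|t|\ge\ell^{5/8}$, use (a), (b) and~\eqref{eq:L2}. For $|t|\le\ell^{5/8}$, fix $x$ and let $p_0$ be a nearest point of $\tilde Y$. Every other $p$ satisfies $|x-p|\ge\ell^{3/5}/2$, and minimizing over $v$ gives
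\[
\frac{|x-tv-p|^2}{\ell^2}+\alpha|v|^2\ge\frac{\alpha|x-p|^2}{t^2+\alpha\ell^2}\ge\frac{\alpha|x-p|^2}{2\ell^{5/4}}\ge\frac\alpha8\ell^{-1/20}.
\]
Summing over $p\ne p_0$, we get $A-A_{p_0}\le C_j\ell^je^{-\alpha|v|^2}$ for every $j$. The claim follows from~\eqref{eq:gauss} and $Q(A_{p_0},A_{p_0})=0$.

(d) Let $|y-p|\le2\ell$. For $0\le s\le\ell$ and $|v_*|\le1$ we have $|y+sv-sv_*-p|\le(V+3)\ell$. Thus $A(s,y+sv,v_*)\ge c\Lambda/\ell$ for these $v_*$, and $\int_{|v_*|\le1}|v-v_*|\,dv_*\ge c$.
\end{proof}

\subsection{Echo Pulses}\label{sub:pulses}
The next lemma shows that a function oscillating in $v$ takes almost no part in collisions. The only term that it leaves out is $\nu[b]a_\xi$.

\begin{lemma}\label{lem:oscillation}
Let $a\in C^3$ be supported in $B_R$, let $a_\xi=ae^{i\xi\cdot v}$, and let $|b|\le\jb{v}^me^{-\alpha|v|^2}$. Then
\[
|Q^+(a_\xi,b)|+|\nu[a_\xi]\,b|\le C\|a\|_{C^3}\jb{\xi}^{-2}\jb{v}^{m+1}e^{-\alpha|v|^2},
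\]
where $C$ depends only on $R$, $m$ and $\alpha$.
\end{lemma}

\begin{proof}
The function $v_*\mapsto|v-v_*|a(v_*)$ has $W^{2,1}$ norm at most $C\jb{v}\|a\|_{C^2}$. Two integrations by parts give the bound for $\nu[a_\xi]$. By symmetry and~\eqref{eq:carleman},
\[
Q^+(a_\xi,b)(v)=\frac1\pi\int_{S^2}\Big(\int_0^\infty b(v+\varrho\sigma)\varrho\,d\varrho\Big)\Big(\int_{v+\sigma^\perp}a_\xi\,dS\Big)d\sigma .
\]
The second factor is at most $C\|a\|_{C^3}\jb{\xi\times\sigma}^{-3}$, and it vanishes unless $|v\cdot\sigma|\le R$. In that case $|v+\varrho\sigma|^2\ge|v|^2+\varrho^2-2R\varrho$, so the first factor is at most $C\jb{v}^me^{-\alpha|v|^2}$. Finally, $\int_{S^2}\jb{\xi\times\sigma}^{-3}d\sigma\le C\jb{\xi}^{-2}$.
\end{proof}

For real $a\in C_c^\infty(B_R)$ and $\frac12\le|n|\le2$, define the impulse
\[
\mathcal Q_n(a)=\int_\R\Real Q\big(ae^{-isn\cdot v},ae^{isn\cdot v}\big)\,ds .
\]
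The integral converges absolutely by Lemma~\ref{lem:oscillation}. When the integrand is differentiated in $v$ by the Leibniz rule, the derivatives of the two exponentials cancel. Hence $\mathcal Q_n(a)$ is tame, uniformly in $n$, whenever $a$ is.

\begin{lemma}\label{lem:impulse}
We have $\|\mathcal Q_n(a)-\mathcal Q_{n'}(a)\|_{L^\infty}\le C\|a\|_{C^3}^2|n-n'|^{1/3}$ and
\[
\frac1{4\pi}\int_{S^2}\mathcal Q_n(a)\,dn=\pi\,Q_0(a,a).
\]
\end{lemma}

\begin{proof}
The integrands for $n$ and $n'$ differ by at most $C\|a\|_{C^3}^2\min\{|s||n-n'|,\jb{s}^{-2}\}$, which gives the first claim. By~\eqref{eq:spheres}, the integrand equals
\[
\iint|v_1-v_2|\cos\big(sn\cdot(v_1-v_2)\big)\,a(v_1)a(v_2)\,(\sigma_{v_1,v_2}-\delta_{v_2})\,dv_1dv_2 .
\]
The mean of $|z|\cos(sn\cdot z)$ over $n\in S^2$ is $\sin(s|z|)/s$. Its integrals over $|s|\le s_0$ are uniformly bounded, and they tend to $\pi$ as $s_0\to\infty$ if $z\neq0$. Testing against a continuous function and using dominated convergence gives the identity.
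\end{proof}

\subsection{Construction of the Approximate Solutions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use a time step $\tau=\ell^{K_1}$ and a frequency $k=\ell^{-K_2}$. We choose first $K_1$ and then $K_2$ sufficiently large. All exponents $C$ in bounds $\ell^{-C}$ below are independent of $K_2$.

\emph{Step 1: A background with jumps.} Divide $S^2$ into cells whose diameter is a sufficiently high power of $\ell$. For each cell, take a point of $(2\pi/k)\Z^3$ within $C/k$ of it. Lemma~\ref{lem:impulse} gives $L\le\ell^{-C}$ pairs $(n_i,\beta_i)$ such that
\begin{equation}\label{eq:directions}
\Big\|\sum_mQ_0(b_m,b_m)-\sum_{i=1}^L\mathcal Q_{n_i}(\beta_i)\Big\|_{L^\infty}\le\ell,\qquad kn_i\in2\pi\Z^3,\qquad\big||n_i|-1\big|\le\frac Ck .
\end{equation}
Each $\beta_i$ is one of the $b_m$ multiplied by a constant in $[0,1]$. Extend $(n_j,\beta_j)$ periodically in $j$ with period $L$, and put
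\[
t_j=j\tau/L,\qquad\gamma_j(x,v)=\sqrt\tau\,\beta_j(t_j,x,v).
\]
From now on $j$ and $l$ range over the indices with $t_j,t_l\in I_0$. There are at most $CL/\tau\le\ell^{-C}$ of them. Let $r$ vanish for $t<t_0$ and solve
\[
Dr=\sum_j\delta(t-t_j)\,\mathcal Q_{n_j}(\gamma_j)-\sum_{i=1}^L\mathcal Q_{n_i}(\beta_i).
\]
This function is tame and supported in $|v|\le2V$. Along each characteristic it is a sum of $L$ errors of Riemann sums with step $\tau$. Thus $|r|\le\tau\ell^{-C}$ with $C$ independent of $K_1$, and we may assume $|r|\le\ell$.

Set $G=F-A+r$. It is tame and jumps by $\mathcal Q_{n_j}(\gamma_j)$ at $t_j$. Residuals of piecewise smooth functions are computed away from the times $t_j$. With this convention,
\[
\Res(G)=S-\sum_{i=1}^L\mathcal Q_{n_i}(\beta_i)-\big(Q(G,G)-Q(F,F)\big).
\]
The last bracket tends to zero in the weighted $L^2$ norm, by~\eqref{eq:L2} and Lemma~\ref{lem:amplifier}(a),(c). Lemmas~\ref{lem:cone} and~\ref{lem:tubes} and~\eqref{eq:directions} now give
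\begin{equation}\label{eq:resG}
\|W\Res(G)\|_{L^2}\le\delta+o(1).
\end{equation}
We will use pulses to supply the jumps.

\emph{Step 2: The pulses.} For $a(x,v)$ supported in $|v|\le2V$, define for all $t\in I$
\[
\mathcal E_ja(t,x,v)=a\big(x-(t-t_j)v,v\big)\exp\Big(-\int_{t_j}^t\nu[G]\big(s,x-(t-s)v,v\big)\,ds\Big).
\]
It solves $(D+\nu[G])\mathcal E_ja=0$. For $|v|\le2V$ we have $\nu[G]=-\nu[A]+O(1)$. Hence the exponential is bounded by a constant. For $t\le t_j$ this follows from $\nu[A]\ge0$, and for $t\ge t_j\ge t_0$ it follows from Lemma~\ref{lem:amplifier}(b). Since $G$ is tame, $\mathcal E_j$ preserves tameness. Put
\[
\Gamma_j=\mathcal E_j\gamma_j,\qquad s_j=k(t-t_j),\qquad\theta_j=kn_j\cdot x-s_j\,n_j\cdot v,\qquad h_j=\sqrt{2k}\,\Gamma_j\cos\theta_j .
\]
Then $D\theta_j=0$, and $h_j$ is periodic in $x$ and supported in $\mathcal N$. Lemma~\ref{lem:amplifier}(d) gives
\begin{equation}\label{eq:seed}
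h_j\preccurlyeq\sqrt k\,e^{-c_0\Lambda}\qquad\text{for }t\le0 .
\end{equation}
This is smaller than every power of $\ell$.

\emph{Step 3: The interactions of size $k$.} With $h=\sum_jh_j$, we have
\[
Q(h,h)=\sum_j\mathcal B_j+\sum_{j\ne l}Q^+(h_j,h_l),\qquad\mathcal B_j=Q(h_j,h_j)-\nu[h_j]\sum_{l\ne j}h_l .
\]
Let $\Theta_j$ be the list of phases $0$, $2\theta_j$, and $\theta_j\pm\theta_l$ for $l\ne j$. Expanding the cosines gives
\[
\mathcal B_j=k\sum_{\theta\in\Theta_j}\Real\big(e^{i\theta}q_{j,\theta}(s_j,t)\big),
\]
where, suppressing the variables $(x,v)$,
\begin{align*}
q_{j,0}(s,t)&=\Real Q\big(\Gamma_j(t)e^{-isn_j\cdot v},\Gamma_j(t)e^{isn_j\cdot v}\big),\\
q_{j,2\theta_j}(s,t)&=e^{2isn_j\cdot v}\,Q\big(\Gamma_j(t)e^{-isn_j\cdot v},\Gamma_j(t)e^{-isn_j\cdot v}\big),\\
q_{j,\theta_j\pm\theta_l}(s,t)&=-\Gamma_l(t)\,e^{isn_j\cdot v}\,\nu\big[\Gamma_j(t)e^{-isn_j\cdot v}\big].
\end{align*}
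In each expression the $v$-derivatives of the exponentials cancel. By Lemma~\ref{lem:oscillation}, $\jb{s}^2q_{j,\theta}$ is therefore tame, uniformly in $s$. It is also continuous in $t$ and supported in $|v|\le2V$.

Let $\bar q_{j,\theta}=\int_\R q_{j,\theta}(s,t_j)\,ds$, so that $\bar q_{j,0}=\mathcal Q_{n_j}(\gamma_j)$. Define secondary waves and transition layers by
\begin{align*}
u_{j,\theta}&=1_{t>t_j}\Real\big(e^{i\theta}\mathcal E_j\bar q_{j,\theta}\big),&&\theta\in\Theta_j\setminus\{0\},\\
\Phi_{j,\theta}&=\Real\Big[e^{i\theta}\Big(\int_{-\infty}^{s_j}q_{j,\theta}(s,t_j)\,ds-1_{t>t_j}\bar q_{j,\theta}\Big)\Big],&&\theta\in\Theta_j .
\end{align*}
Let $u$ and $\Phi$ be their sums over $j$ and $\theta$, and put
\[
H=h+u,\qquad g^{(1)}=G+H+\Phi .
\]
The jumps of $\Phi$ cancel those of $G$ and $u$, so $g^{(1)}$ is continuous in $t$. We have $G,u\preccurlyeq1$ and $h,g^{(1)}\preccurlyeq\sqrt k$. Moreover,
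\begin{equation}\label{eq:layer}
\Phi\preccurlyeq\sum_j\jb{s_j}^{-1},\qquad D\Phi-\sum_j\mathcal B_j\preccurlyeq\sum_j\jb{s_j}^{-1}.
\end{equation}
The first bound comes from integrating $\jb{s}^{-2}$ over a tail. In the second, the terms in which $v\cdot\nabla_x$ falls on $q_{j,\theta}$ are bounded in the same way. The remaining terms are $k\big(q_{j,\theta}(s_j,t_j)-q_{j,\theta}(s_j,t)\big)\preccurlyeq k|t-t_j|\jb{s_j}^{-2}\le\jb{s_j}^{-1}$.

\emph{Step 4: The remaining interactions.} Let $\Theta$ be the list of all phases $\theta_j$, $2\theta_j$, and $\theta_j\pm\theta_l$ with $j\ne l$. We claim that for $\theta\in\Theta$,
\begin{equation}\label{eq:phase}
|\nabla_v\theta(t_f)|\ge k\ell^C,\qquad\int_I\jb{\nabla_v\theta}^{-2}\,dt\le\ell^{-C}k^{-1}.
\end{equation}
For $\theta_j$ and $2\theta_j$ the first bound holds because $t_f-t_j\ge t_0$. For $\theta_j\pm\theta_l$ it holds because~\eqref{eq:directions} gives
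\[
|(t_f-t_j)n_j\pm(t_f-t_l)n_l|\ge|t_j-t_l|-C/k\ge\tau/(2L).
\]
The vector $\nabla_v\theta$ is an affine function of $t$ alone. Either its length stays above $k\ell^C/2$ on $I$, or its slope has length at least $k\ell^C/(2|I|)$. The second bound follows in both cases.

Since $DH=-\nu[G]H$ away from the times $t_j$, the difference $\mathcal R=\Res(g^{(1)})-\Res(G)$ equals
\begin{align*}
\mathcal R={}&\Big(D\Phi-\sum_j\mathcal B_j\Big)-Q(\Phi,g^{(1)})-Q(G+H,\Phi)\\
&-2Q^+(H,G)+\nu[H]G-Q(h,u)-Q(u,H)\\
&-\sum_{j\ne l}Q^+(h_j,h_l).
\end{align*}
The first line is $\preccurlyeq\sqrt k\sum_j\jb{s_j}^{-1}$, by~\eqref{eq:layer} and~\eqref{eq:gauss}. In each term of the second line the first argument is a sum of waves, and the product of the amplitudes is $\preccurlyeq\sqrt k$. By Lemma~\ref{lem:oscillation}, this line is $\preccurlyeq\sqrt k\sum_{\theta\in\Theta}\jb{\nabla_v\theta}^{-2}$. In the third line Lemma~\ref{lem:oscillation} applies to either argument, and $|s_j-s_l|\ge k\tau/L$. So each term is $\preccurlyeq k\min\{\jb{s_j}^{-2},\jb{s_l}^{-2}\}$, hence $\preccurlyeq k^{-1}$.

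There are at most $\ell^{-C}$ terms in all. By~\eqref{eq:phase}, there is a function $\varepsilon(t)\ge0$ with
\begin{equation}\label{eq:L1t}
\mathcal R\preccurlyeq\varepsilon(t),\qquad\int_I\varepsilon\,dt\le k^{-1/2}\log k .
\end{equation}

\emph{Step 5: From $L^1$ to $L^2$ in time.} Let $z$ solve $Dz+\sqrt k\,z=\mathcal R$ with $z(-2t_0)=0$. Then
\[
z\preccurlyeq\zeta(t):=\int_{-2t_0}^te^{-\sqrt k(t-s)}\varepsilon(s)\,ds .
\]
Young's inequality and~\eqref{eq:L1t} give $\|\zeta\|_{L^\infty}\le k^{-1/2}\log k$ and $\|\zeta\|_{L^2}\le k^{-3/4}\log k$. For $g^{(2)}=g^{(1)}-z$ we obtain
\[
\Res(g^{(2)})-\Res(G)=\sqrt k\,z+Q(g^{(1)},z)+Q(z,g^{(1)})-Q(z,z)\preccurlyeq\sqrt k\,\zeta(t).
\]
Since $\kappa<\alpha$, the weighted $L^2$ norm of this difference is at most $\ell^{-C}k^{-1/4}\log k$. For large $K_2$, \eqref{eq:resG} yields
\begin{equation}\label{eq:resg2}
\|W\Res(g^{(2)})\|_{L^2}\le\delta+o(1).
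\end{equation}
The function $g^{(2)}$ is continuous in $t$, so this is also its residual in the sense of distributions.

\emph{Step 6: The initial condition.} Let $P=g^{(2)}-F$. Take a smooth $\eta(t)\in[0,1]$ that vanishes near $-2t_0$ and equals one for $t\ge-t_0$. Set $g=F+\eta P$. Then
\[
\Res(g)=(1-\eta)S+\eta\,\Res(g^{(2)})+\eta'P+(\eta-\eta^2)Q(P,P).
\]
For $t\le-t_0$ we have $S_0=0$, so the first term has weighted norm at most $\delta$. For these times we also have $P=-A+h+\Phi-z$, and $P+A\preccurlyeq k^{-1/2}\log k$ by~\eqref{eq:seed}, \eqref{eq:layer} and Step~5. Thus the last two terms tend to zero, by~\eqref{eq:L2} and Lemma~\ref{lem:amplifier}. With~\eqref{eq:resg2}, we conclude that
\[
\|W\Res(g)\|_{L^2}\le2\delta+o(1),\qquad g=F\ \text{ near the initial time}.
\]

\emph{Step 7: Convergence.} We have $g-F=\eta\,(-A+r+\Phi-z+H)$. The terms $A$, $r$, $\Phi$ and $z$ tend to zero in the weighted $L^2$ norm, so their moments tend to zero in $L^1_{t,x}$. At $t=t_f$ their moments tend to zero uniformly in $x$. For $A$ this is Lemma~\ref{lem:amplifier}(b), and for $\Phi$ it follows from $s_j\ge kt_0$. For a polynomial $\psi$, two integrations by parts give
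\[
\Big|\int\psi H\,dv\Big|\le C_\psi\,\ell^{-C}\sqrt k\sum_{\theta\in\Theta}\jb{\nabla_v\theta}^{-2}.
\]
By~\eqref{eq:phase}, this tends to zero in $L^1(I)$ and at $t=t_f$. This proves the convergence in (ii).

For (iii), note that $|\mathcal N|\le CN\ell^3\to0$. The waves $h_j$ and $u_{j,\theta_j\pm\theta_l}$ vanish outside $\mathcal N$, since $\mathcal N$ is invariant under free transport. It remains to estimate $\sum_ju_{j,2\theta_j}$, which is supported in $|v|\le2V$. Because $\bar q_{j,2\theta_j}$ is quadratic in $\gamma_j=\sqrt\tau\beta_j(t_j)$, we have $|u_{j,2\theta_j}|\le\tau\ell^{-C}$ with $C$ independent of $K_1$. Hence
\[
\sum_j\|u_{j,2\theta_j}\|_{L^2}^2\le C\,\frac L\tau\,\tau^2\ell^{-2C}\le\ell
\]
for large $K_1$. For $j\ne l$, the product $u_{j,2\theta_j}u_{l,2\theta_l}$ is a sum of waves with tame amplitudes and phases $2(\theta_j\pm\theta_l)$. Two integrations by parts in $v$ and~\eqref{eq:phase} bound the sum of the integrals of these products by $\ell^{-C}k^{-1}$. So $\sum_ju_{j,2\theta_j}\to0$ in $L^2$.

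For fixed $\ell$, the function $g-F$ and its derivatives in $(x,v)$ are Lipschitz in $t$, with bounds $C\jb{v}^Ce^{-\alpha|v|^2}$. We extend it as a constant in $t$ beyond the ends of $I$ and mollify in $t$. This gives an element of $\mathcal G_\alpha$, and by dominated convergence it changes all the quantities above as little as we wish. Finally we take $\delta=1/n$ and then $\ell$ so small that all the $o(1)$ terms, including those in (ii) for monomials of degree at most $n$, are below $1/n$. This gives the sequence $g_n$.

For the converse, let $\psi$ be a collision invariant. Then
\[
\partial_t\int\psi g_n\,dv+\nabla_x\cdot\int v\,\psi g_n\,dv=\int\psi\,\Res(g_n)\,dv .
\]
The right side tends to zero in $L^2_{t,x}$ by~\eqref{eq:weight} and (i). Passing to the limit with (ii) gives~\eqref{eq:conservation}.
\end{proof}

The theorem applies, for example, to the collisionless flow $F=f_0(x-tv,v)$. It also applies to any solution in $\mathcal G_\alpha$ of the BGK model, or of the Boltzmann equation at another Knudsen number. The next corollary concerns the moments at the terminal time, where numerical errors are commonly reported.

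\begin{corollary}[Arbitrary Terminal States]\label{cor:terminal}
Let $w$ and $\alpha$ be as in Theorem~\ref{thm:main}. Let $f_0,f_1\in\mathcal G_\alpha$ be independent of $t$ and have the same total mass, momentum and energy. Then there are $g_n\in\mathcal G_\alpha$ with $g_n(0)=f_0$ and $\mathcal L_w(g_n)\to0$ such that every velocity moment of $g_n(\mathcal T)$ converges uniformly on $\T^3$ to the corresponding moment of $f_1$.
\end{corollary}

\begin{proof}
It suffices to join $f_0$ to $f_1$ by a conservative $F\in\mathcal G_\alpha$. Let $\eta(t)$ be smooth, equal to zero near $0$ and to one near $\mathcal T$. Put
\[
F^0=(1-\eta)f_0(x-tv,v)+\eta f_1(x-(t-\mathcal T)v,v).
\]
The moments $(e_0,e_1,e_2)$ of $DF^0$ against $(1,v,|v|^2)$ have zero mean in $x$ and vanish near $t=0$ and $t=\mathcal T$. Set
\[
J=-\nabla\Delta^{-1}e_0,\qquad q=-\nabla\Delta^{-1}e_2,\qquad\Pi=\nabla X+\nabla X^{\top}-\tfrac23(\nabla\cdot X)\,\mathrm{Id},
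\]
where $X$ is the mean-zero solution of the elliptic system $\Delta X+\frac13\nabla(\nabla\cdot X)=-e_1-\partial_tJ$. Then $\Pi$ is symmetric and traceless, and $\partial_tJ+\nabla\cdot\Pi=-e_1$.

The thirteen polynomials $1$, $v_i$, $v_iv_j$, $v_i|v|^2$ are linearly independent. So there is a combination $F^1$ of them, multiplied by $e^{-\alpha|v|^2}$, whose corresponding moments are $0$, $J$, $\Pi$, $q$. Then $F=F^0+F^1$ is conservative, with $F(0)=f_0$ and $F(\mathcal T)=f_1$.
\end{proof}

\begin{Remark}[On neural networks]
Let $\kappa<\alpha''<\alpha'<\alpha$. The function $e^{\alpha'|v|^2}g_n$ decays rapidly in $v$. Cut it off at large $|v|$, extend it periodically in $(t,v)$ with large periods, and truncate its Fourier series. The result is a network with one sinusoidal hidden layer. After multiplication by $e^{-\alpha'|v|^2}$, it approximates $g_n$ and $\nabla_{t,x}g_n$ in the supremum norm with weight $e^{\alpha''|v|^2}$. By~\eqref{eq:gauss}, such networks with a Gaussian envelope also satisfy $\mathcal L_w\to0$, {\rm(ii)} and {\rm(iii)}.
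\end{Remark}

\begin{Remark}[On the BGK model]\label{rem:bgk}
Theorem~\ref{thm:main} has no analogue for the BGK model. Let the exact solution $f$ have bounded macroscopic fields, with density and temperature bounded away from zero. Let $g$ be any real function with positive density and temperature, and write $\|\cdot\|$ for the norm of $L^1(\jb{v}^2dv)$. Then the local Maxwellians satisfy $\|\mathcal M[g]-\mathcal M[f]\|\le C\|g-f\|$. If $\|g-f\|$ is small, this is local Lipschitz continuity. Otherwise it follows from $\|\mathcal M[g]\|=\int\jb{v}^2g\,dv\le C+\|g-f\|$. Under~\eqref{eq:weight}, Gr\"onwall's inequality then bounds the error by the square root of the weighted loss, whatever the sign of $g$.
\end{Remark}

\section{Nonnegative Approximations and Stability Analysis}\label{sec:stability}

We now show that the failure disappears if $g\ge0$. The key inequality comes from the weak-strong uniqueness arguments of Lions~\cite{lions} and Lu~\cite{lu}. We include its short proof.

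\begin{lemma}\label{lem:onesided}
Let $f,g\ge0$ be functions of $v$ with finite moments up to order three. Then
\[
\int_{\{g<f\}}\jb{v}^2\big(Q(f,f)-Q(g,g)\big)\,dv\le\Big(\int\jb{v}^3f\,dv\Big)\int\jb{v}^2|f-g|\,dv .
\]
\end{lemma}

\begin{proof}
Let $m=\min\{f,g\}$. Both $Q^+(f,f)$ and $Q^+(g,g)$ are at least $Q^+(m,m)$. Hence the gain terms contribute at most
\[
\int_{\R^3}\jb{v}^2\big(Q^+(f,f)-Q^+(m,m)\big)\,dv=\int_{\R^3}\jb{v}^2\big(f\nu[f]-m\nu[m]\big)\,dv .
\]
The loss terms contribute $\int_{\{g<f\}}\jb{v}^2(g\nu[g]-f\nu[f])\,dv$. The total integrand is $\jb{v}^2g\,\nu[g-m]$ on $\{g<f\}$ and $\jb{v}^2f\,\nu[f-m]$ elsewhere. In both cases it is at most $\jb{v}^2f\,\nu[|f-g|]$. We conclude with $|v-v_*|\le\jb{v}\jb{v_*}$.
\end{proof}

For $f\in\mathcal S_+$, let $K(f)=\int_0^{\mathcal T}\sup_x\int\jb{v}^3f\,dv\,dt$.

\begin{theorem}[Stability Estimate]\label{thm:stability}
Assume~\eqref{eq:weight}, and let $f\in\mathcal S_+$ solve~\eqref{eq:boltzmann}. Then every $g\in\mathcal S_+$ satisfies
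\[
\sup_{t\in[0,\mathcal T]}\|\jb{v}^2(f-g)(t)\|_{L^1_{x,v}}\le e^{2\min\{K(f),K(g)\}}\big(C_w(1+\mathcal T)\,\mathcal L_w(g)\big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Let $X(t)=\|\jb{v}^2(f-g)(t)\|_{L^1_{x,v}}$. Almost everywhere,
\[
D|g-f|=\big(1-2\cdot1_{\{g<f\}}\big)\big(Q(g,g)-Q(f,f)+\Res(g)\big).
\]
Integrate against $\jb{v}^2$, which is a collision invariant, and apply Lemma~\ref{lem:onesided}. This gives
\[
X'\le2\Big(\sup_x\int\jb{v}^3f\,dv\Big)X+\|\jb{v}^2\Res(g)\|_{L^1_{x,v}} .
\]
Exchanging the roles of $f$ and $g$ gives the same inequality with $g$ in the coefficient. By the Cauchy--Schwarz inequality,
\[
X(0)+\|\jb{v}^2\Res(g)\|_{L^1_{t,x,v}}\le\big(C_w(1+\mathcal T)\,\mathcal L_w(g)\big)^{1/2}.
\]
Gr\"onwall's inequality completes the proof.
\end{proof}

The estimate controls the $L^1_x$ errors of the mass, momentum and energy densities. With $K(f)$ it requires no bound on the approximation. With $K(g)$ its right side can be computed from the approximation alone. The next proposition shows that the condition on the weight cannot be weakened.

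\begin{proposition}[Necessity of the Weight]\label{prop:necessity}
Suppose that $C_w=\infty$, and let $f_0=\mathcal M$ be a global Maxwellian. Then there are $g_n\in\mathcal S_+$ with $\mathcal L_w(g_n)\to0$ such that, for every $t>0$, $g_n(t)$ does not converge to $\mathcal M$ even in the sense of distributions.
\end{proposition}

\begin{proof}
As in~\cite{ko}, we place energy at high velocities. Divide $\jb{v}^2w^{-2}1_{B_R}$ by $Z_R=\int_{B_R}\jb{v}^4w^{-2}\,dv$. The resulting function has integral one against $\jb{v}^2$, and its squared weighted $L^2$ norm is $1/Z_R\to0$. After mollifying and normalizing, we obtain $0\le K_n\in C_c^\infty(\R^3)$ with $\int\jb{v}^2K_n\,dv=1$ and $\|wK_n\|_{L^2}\to0$.

We use two facts about the spatially homogeneous hard-sphere equation. A nonnegative Schwartz datum has a global nonnegative solution that conserves mass and energy and is Schwartz locally uniformly in time~\cite{mv}. Its fourth moment at time $t>0$ is bounded in terms of $t$ and of positive upper and lower bounds for the mass and the energy~\cite{mw}.

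Let $g_n$ be the solution with datum $\mathcal M+K_n$. Then $\mathcal L_w(g_n)=\|wK_n\|_{L^2}^2\to0$. If $g_n(t)\to\mathcal M$ in distributions, the fourth moment bound gives $\int\jb{v}^2(g_n(t)-\mathcal M)\,dv\to0$. But this integral equals one.
\end{proof}

\section{Conclusion}

For the hard-sphere Boltzmann equation, the smooth limits of sequences with vanishing weighted loss are exactly the solutions of the five local conservation laws. If the approximations are nonnegative, the same loss controls the error, and it does so precisely under condition~\eqref{eq:weight}. The weighting of~\cite{ko} therefore extends to the Boltzmann equation when it is combined with an architecture that enforces $g\ge0$.

The sequences of Theorem~\ref{thm:main} have large amplitude on sets of small measure, so they do not contradict estimates that assume or penalize strong norms of the approximation. We do not claim that gradient-based training finds them. The theorem says that the value of the loss cannot exclude them. Our construction uses the hard-sphere kernel, which the average over directions in Lemma~\ref{lem:impulse} turns into a constant one. We leave open the extension to other kernels, and the question of whether an $L^2$ penalty on the negative part can replace exact positivity.

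\end{document}
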